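# Admissible discount factors for discrete-time systems with additive and multiplicative noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the set of discount factors for which the optimal discounted linear quadratic gain is mean-square stabilizing. The system is mean-square stabilizable and has $n$ states, additive noise and one scalar multiplicative noise. The weights are positive definite. It is shown that the set can follow the sign of any polynomial given by an arithmetic circuit, up to a doubly exponentially small tolerance and away from the ends of $(0,1)$. Consequently, it can have $2^{\Omega(n)}$ components, compared with $O(n^3)$ without multiplicative noise. It is also NP-hard to decide whether the threshold above which all discount factors are stabilizing is at most $\varepsilon$ or at least $1-\varepsilon$. A stability margin changes the picture. For every system, only $O(n^4\log^2(1/\varepsilon))$ components contain a discount factor $\gamma\ge\varepsilon$ with margin $\varepsilon$. If the rational system matrices and one stabilizing gain are given, the set is computed on $[\varepsilon,1]$, up to margin $\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$.

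## I. Introduction

Reinforcement learning methods for linear quadratic regulation (LQR) often minimize a discounted cost, because additive noise makes the undiscounted total cost infinite. The optimal discounted gain, however, need not stabilize the system. Lai, Xiong and Shu [1] developed policy iteration for systems with additive and multiplicative noises. Their admissibility guarantee requires a sufficiently large discount factor $\gamma$, and they suggest raising $\gamma$ until a sufficient test is passed. This leaves open which discount factors work, and whether the threshold above which all of them work can be computed.

The question has been studied mainly for deterministic systems. The authors of [4] gave sufficient lower bounds on $\gamma$. In [5], the stability of discounted LQR was analyzed further, with an example in which stability is lost on an intermediate range of $\gamma$. Discount annealing [6] increases $\gamma$ to reach a stabilizing gain, but it does not describe the stabilizing discount factors. Recent hardness results for stabilization [7], [8] concern static output feedback. In the present problem the whole state is measured and the gain is given by a Riccati equation.

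This paper determines how complicated the set $\Gamma$ of stabilizing discount factors can be.

- Firstly, one scalar multiplicative noise is enough to make $\Gamma$ follow the sign of an arbitrary arithmetic circuit in $\gamma$, up to a doubly exponentially small tolerance (Theorem 1). The threshold is therefore NP-hard to approximate within any fixed additive error below $1/2$, even for stabilizable systems with identity weights (Theorem 2).
- Secondly, only $O(n^4\log^2(1/\varepsilon))$ components of $\Gamma$ contain a point $\gamma\geq\varepsilon$ with stability margin $\varepsilon$ (Theorem 3). This bound does not depend on the system matrices or the weights.
- Thirdly, given the model and an admissible gain, the whole path of optimal gains on $[\varepsilon,1]$ is approximated in polynomial time. This yields $\Gamma\cap[\varepsilon,1]$ up to margin $\varepsilon$ (Theorem 4).

Several ideas are borrowed. Arithmetic circuits were simulated by semidefinite programs in [9] and by monotone equations in [10]. The product gate below is a Schur-complement step of the kind used in doubling algorithms [11]. Chebyshev polynomials were used to encode satisfiability in [12]. Analytic dependence of deterministic Riccati solutions on parameters is classical [13]; Theorems 3 and 4 rest on a quantitative radius of analyticity for the stochastic equation. Lemma 7 is a resolvent estimate of the type studied in [14].

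*Notation:* The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the semidefinite order by $\preceq$. A symmetric matrix is identified with its quadratic form. The superscripts $\top$ and $*$ denote the transpose and the conjugate transpose. For a square matrix $X$, let $\hat X=\mathrm{diag}(X,X)$. An arithmetic circuit of size $s$ computes a polynomial $f\in\mathbb Z[\gamma]$ from $\gamma$ and $1$ with $s$ operations $+,-,\times$. Running times count bit operations.

## II. Problem description

Consider the system of [1],
$$x_{k+1}=Ax_k+Bu_k+(Cx_k+Du_k)d_k+w_k, \tag{1}$$
where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The noises are independent, Gaussian and centered. The scalar $d_k$ has variance one, and $w_k$ has a positive definite covariance. The cost is ${\rm E}\sum_k\gamma^k(x_k^\top Qx_k+u_k^\top Ru_k)$, with $Q\succ0$ and $R\succ0$.

For a gain $L$, define
$$\mathcal E_L(X)=(A+BL)^\top X(A+BL)+(C+DL)^\top X(C+DL),$$
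and let $\rho(L)$ be the spectral radius of this operator on $n\times n$ matrices. Since $\mathcal E_L$ is a positive map for real $L$, the number $\rho(L)$ is one of its eigenvalues.

**Definition 1.** A gain $L$ is *admissible* if $\rho(L)<1$.

By [2], this is equivalent to asymptotic square stationarity of the closed loop. It is also equivalent to the existence of $X\succ0$ with $\mathcal E_L(X)\prec X$.

**Assumption 1.** An admissible gain exists.

The next lemma collects standard facts, obtained by applying the theory of [3] to the system matrices multiplied by $\sqrt\gamma$.

**Lemma 1.** *Under Assumption 1, for $0<\gamma\le1$, the stochastic algebraic Riccati equation (SARE)*
$$P(x)=x^\top Qx+\min_u\big[u^\top Ru+\gamma P(Ax+Bu)+\gamma P(Cx+Du)\big] \tag{2}$$
*has a unique positive semidefinite solution $P_\gamma$. It is the limit of value iteration from zero, and it is continuous and nondecreasing in $\gamma$. The minimizer $u=L_\gamma x$ is the optimal policy for $\gamma<1$, and $\gamma\rho(L_\gamma)<1$. If $L$ is admissible and $\bar P=Q+L^\top RL+\mathcal E_L(\bar P)$, then $Q\preceq P_\gamma\preceq\bar P$.*

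**Definition 2.** The set of *admissible discount factors* and the *threshold* are
$$\Gamma=\{\gamma\in(0,1]:\rho(L_\gamma)<1\},\qquad \gamma^\star=\inf\{\gamma\geq 0:(\gamma,1]\subseteq\Gamma\}.$$
For $0<\varepsilon\le1/2$, the discount factors *with margin $\varepsilon$* form the set
$$\Gamma_\varepsilon=\{\gamma\in[\varepsilon,1]:\rho(L_\gamma)\le1-\varepsilon\}.$$

Lemma 1 gives $1\in\Gamma$ and $\gamma^\star<1$. The following lemma serves as a point of comparison.

**Lemma 2.** *If $C=0$ and $D=0$, then $\Gamma$ has $O(n^3)$ connected components.*

*Proof.* Let $N=BR^{-1}B^\top$ and $A_\gamma=A+BL_\gamma$. Then $A=(I+\gamma NP_\gamma)A_\gamma$ and $P_\gamma=Q+\gamma A^\top P_\gamma A_\gamma$. Block elimination gives
$$\det\begin{bmatrix}A-\lambda I&-\gamma\lambda N\\ Q&\gamma\lambda A^\top-I\end{bmatrix}=\det(I+\gamma NP_\gamma)\det(A_\gamma-\lambda I)\det(\gamma\lambda A_\gamma^\top-I).$$
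For $|\lambda|=1$, the first and last factors are nonzero. Let $Z$ be the set of $\gamma$ for which $A_\gamma$ has an eigenvalue of modulus one. It is thus the projection of a subset of $\mathbb R^3$ defined by a fixed number of polynomials of degree $O(n)$. Such a set has $O(n^3)$ components [16, Ch. 7]. By continuity, $\Gamma$ is a union of components of $(0,1]\setminus Z$. ∎

## III. Exact admissibility of the discount factor

In this section, a system is built whose SARE evaluates a given circuit at $\gamma$. The weights are $Q=I$ and $R=I$.

### A. Networks and gates

A *network* is a directed multigraph in which every node has at most two incoming edges. Node $g$ has a state $x_g$ and at most one scalar input $u_g$. An edge $e$ from $g$ to a node $g(e)$ carries a linear function $\ell_e(x_g,u_g)$, with values in the state space of $g(e)$.

The next state of a node is the value on its first incoming edge, plus $d_k$ times the value on its second, plus additive noise. A missing edge contributes zero. This defines a system of the form (1).

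Value iteration preserves block-diagonal matrices. Hence, under Assumption 1, $P_\gamma$ and $L_\gamma$ are block diagonal, and (2) becomes
$$P_g(x_g)=\|x_g\|^2+\min_{u_g}\Big[u_g^2+\gamma\sum_{e\text{ leaving }g}P_{g(e)}\big(\ell_e(x_g,u_g)\big)\Big]. \tag{3}$$

The networks below consist of a scalar *source* node $S$, a scalar *test* node $T$, and an acyclic family of *gates*. Each gate has a state $(a,b)\in\mathbb R^2$ and sends edges to its arguments, as follows.

| Gate | Edge to first argument | Edge to second argument |
|---|---|---|
| unit (its argument is $S$) | $b-a$ | none |
| copy$_\pm$ | $(\pm a,b)$ | none |
| average | $(a,u)$ | $(a,2b-u)$ |
| product | $(a,u)$ | $(u,b)$ |
| mix I | $(0,b)$ | $(a,b)$ |
| mix II | $(a,b)$ | $(0,b)$ |

The second argument of a mix gate is always a copy$_+$ gate whose own argument is the first argument of the mix gate.

Define *reference forms* by $P^0_S=x_S^2$ and, for gates,
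$$P^0_g(x_g)=\gamma\min_{u_g}\sum_{e\text{ leaving }g}P^0_{g(e)}\big(\ell_e(x_g,u_g)\big).$$
The minimizing gains are called *reference gains*.

**Lemma 3.** *Suppose that the arguments of all mix gates have $\eta=0$ in the notation below. Then every gate has a reference form $\mu(b-ta)^2+\eta a^2$ with $\mu>0$, $\eta\ge0$ and $|t|\le1$. With subscripts denoting the arguments, the triple $(\mu,t,\eta)$ is*
$$\begin{array}{ll}
\text{unit:}&(\gamma,\ 1,\ 0),\\[2pt]
\text{copy}_\pm:&(\gamma\mu_1,\ \pm t_1,\ \gamma\eta_1),\\[2pt]
\text{average:}&\Big(\dfrac{4\gamma\mu_1\mu_2}{\mu_1+\mu_2},\ \dfrac{t_1+t_2}2,\ \gamma(\eta_1+\eta_2)\Big),\\[8pt]
\text{product:}&\Big(\gamma\Big[\dfrac1{\mu_2}+\dfrac{t_2^2}{\mu_1+\eta_2}\Big]^{-1},\ \dfrac{t_1t_2}{1+\eta_2/\mu_1},\ \gamma\eta_1+\dfrac{\gamma t_1^2\mu_1\eta_2}{\mu_1+\eta_2}\Big),\\[8pt]
\text{mix I:}&\Big(\gamma(1+\gamma)\mu_1,\ \dfrac{\gamma t_1}{1+\gamma},\ \dfrac{\gamma^2\mu_1t_1^2}{1+\gamma}\Big).
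\end{array}$$
*Mix II has the same $\mu$ and $\eta$ as mix I, and $t=t_1/(1+\gamma)$.*

*Proof.* All cases follow from the identity
$$\alpha(v-p)^2+\beta(v-p')^2=(\alpha+\beta)\Big(v-\frac{\alpha p+\beta p'}{\alpha+\beta}\Big)^2+\frac{\alpha\beta}{\alpha+\beta}(p-p')^2 .$$
For a product gate, first apply it to $\mu_1(u-t_1a)^2+\eta_2u^2$. Then add $\eta_1a^2+\mu_2(b-t_2u)^2$ and minimize over $u$. For a mix gate, note that the second argument has weight $\gamma\mu_1$. ∎

The number $t$ is called the *slope* of the gate. Gates that do not depend on a mix gate are called *exact*. They have $\eta=0$, and their slopes obey the usual arithmetic.

### B. Construction of the system

Fix a circuit of size $s\geq 1$ computing $f$, and an integer $q\ge1$. Set
$$\theta=2^{-2^q},\qquad j=c_0(s+q),\qquad \sigma=2^{-2^j},\qquad \tau=\sigma^{2^{s+3}},$$
where $c_0$ is a large absolute integer constant. The network is built in five steps.

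1. From one unit gate, obtain exact gates with slopes $-1$, $0$ and $1/2$. Repeated squaring then gives exact gates with slopes $\sigma$ and $\tau$.
2. Apply mix I and mix II to separate copies of the gate $\sigma$. Their slopes are $X=\gamma Y$ and $Y=\sigma/(1+\gamma)$.
3. Represent each value in the circuit by a pair of gates $(\alpha,\beta)$, standing for $\alpha/\beta$. The inputs $\gamma$ and $1$ are $(X,Y)$ and $(Y,Y)$. A product is $(\alpha_1\alpha_2,\beta_1\beta_2)$. A sum or difference is $\big((\alpha_1\beta_2\pm\alpha_2\beta_1)/2,\ \beta_1\beta_2/2\big)$. To halve a gate, average it with the average of itself and its negative.
4. Let the *top gate* be the product with first argument $\tau$ and second argument the gate $\alpha$ of the output pair.
5. Give $S$ an input $u_S$ and an edge carrying $(u_S,Mx_S)$ to the gate $\tau$. The integer $M$ is fixed below. Give $T$ an input $u_T$, a self-loop carrying $x_T-u_T$, and an edge carrying $(x_T,u_T)$ to the top gate.

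Trees of copy$_+$ gates are inserted so that each node has at most two incoming edges. None is inserted between a mix gate and its two private arguments. The network has $O(j)$ nodes.

In the rest of this section $2^{-q}\le\gamma\le1$. The letter $K$ denotes a bound of the form $2^{O(j^3)}$, which may increase from line to line. Its implied constant is absolute, and in particular does not depend on $M$. Only finitely many such bounds occur, so $c_0$ can be chosen to make all of them at most $1/\sigma$.

By Lemma 3, every gate satisfies
$$2^{-O(j^2)}\le\mu\le2^{O(j)},\qquad \eta\le K\sigma^2, \tag{4}$$
and every reference gain has norm at most $2^{O(j^2)}$.

**Lemma 4.** *If $|f(\gamma)|\ge\theta$, then the slope $t$ of the top gate has the sign of $f(\gamma)$, and the top gate satisfies*
$$|t|\le\tau,\qquad \eta\le K\tau^2,\qquad \mu|t|\ge\sigma^{-4}\tau^2 .$$

*Proof.* Each gate in step 3 has a formal degree $\delta\le2^s$ in $(X,Y)$, and only gates of equal degree are averaged. Let $\tilde t$ be the value that the gate would have under exact multiplication. By (4), the ratio $\eta_2/\mu_1$ in every product gate is at most some $\omega\le K\sigma^2$. Induction gives
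$$|t|,\ |\tilde t|\le Y^\delta,\qquad |t-\tilde t|\le(\delta-1)\omega Y^\delta .$$

Another induction shows that the exact values of the output pair are $cY^\delta f(\gamma)$ and $cY^\delta$, with $2^{1-\delta}\le c\le1$. Moreover, $\delta\omega\le\sigma\le2^{-\delta}\theta$. Hence the output slope has the sign of $f(\gamma)$, and its modulus is at least
$$(Y/2)^\delta\theta\ge\sigma^{2^{s+1}+1}.$$

The top gate multiplies this slope by a number in $[\tau/2,\tau]$. Its first argument is exact, so $\eta\le K\tau^2$. Finally, $\mu/2\ge\sigma$ gives $\mu|t|\ge\tau\sigma^{2^{s+1}+2}\ge\sigma^{-4}\tau^2$. ∎

### C. The optimal closed loop

Fix a block-diagonal gain. Start with $x_S=1$ and follow each path of edges until it first returns to $S$, composing the closed-loop edge maps. The sum of the squared returned values is called the *return energy*. Write $u_T=lx_T$.

If the return energy is less than one and $|1-l|<1$, then the gain is admissible. To see this, put $V_S=x_S^2$ and $V_T=\Lambda x_T^2$. For gates, define recursively
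$$V_g=\nu\|x_g\|^2+\sum_{e\text{ leaving }g}V_{g(e)}(\ell_e)$$
along the closed loop. For small $\nu>0$ and large $\Lambda$, the block-diagonal matrix $V\succ0$ satisfies $\mathcal E_L(V)\prec V$.

Conversely, $x_T$ evolves autonomously. Thus $|1-l|\ge1$ makes the gain inadmissible.

Under the reference gains, an exact gate in a state with $b=ta$ sends zero to $S$ along every path, because its reference form vanishes there. Hence the reference gains for $\gamma=1$, together with $u_S=Mx_S/\tau$ and $u_T=x_T$, form an admissible gain. Assumption 1 holds, and (3) applies. Write $P_S=yx_S^2$.

**Lemma 5.** *Let $M=2^{c_1j^3}$, with $c_1$ a large absolute integer constant. Then $y\ge M^2/(2\tau^2)\ge\tau^{-2}$, every gate satisfies*
$$yP^0_g\preceq P_g\preceq yP^0_g+KI, \tag{5}$$
*and the return energy of $L_\gamma$ is less than one.*

*Proof.* The lower bound in (5) follows by dropping the running costs in (3). The upper bound follows by using the reference gains. There are $O(j)$ levels of gates, and each multiplies norms by at most $2^{O(j^2)}$.

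Let $(\mu,\tau,0)$ be the triple of the gate fed by $S$. By (3) and (5),
$$y\ge\min_v\big[v^2+\gamma y\mu(M-\tau v)^2\big]=\frac{M^2}{(\gamma y\mu)^{-1}+\tau^2}.$$
Thus $\tau^2y\ge M^2-(\gamma\mu)^{-1}\ge M^2/2$.

In each gate with an input, the coefficient of $u^2$ in the reference minimization is at least $1/K$. By (5), the optimal gain of the gate therefore differs from its reference gain by at most $K/y$. Consider the vector of values returned to $S$, indexed by paths, from a state $(a,b)$ of the gate $\tau$. Under the reference gains it is a linear function of norm at most $K$ that vanishes when $b=\tau a$. Under the optimal gains its norm is consequently at most
$$K|b-\tau a|+K\|(a,b)\|/y. \tag{6}$$

Now take $x_S=1$, and let $v$ be the optimal input of $S$. Then $|v|\le\sqrt y$ and $M\le\sqrt y$. The first-order condition for $v$, together with (5), gives
$$\gamma y\mu\tau\,|M-\tau v|\le K(|v|+M).$$
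Hence $|M-\tau v|\le K/(\tau\sqrt y)\le K/M$. For $(a,b)=(v,M)$, the bound (6) is therefore at most $K/M$. This is less than one when $c_1$ is large. ∎

**Theorem 1.** *Given a circuit of size $s$ computing $f\in\mathbb Z[\gamma]$ and an integer $q\geq1$, one can construct, in time polynomial in $s+q$, a system (1) with integer matrices and $n=O(s+q)$ that satisfies Assumption 1. For $Q=I$, $R=I$ and $\theta=2^{-2^q}$, the following properties hold:*

1. *if $\gamma\in[2^{-q},1]$ and $f(\gamma)\ge\theta$, then $\gamma\in\Gamma$;*
2. *if $\gamma\in[2^{-q},1-\theta]$ and $f(\gamma)\le-\theta$, then $\gamma\notin\Gamma$.*

*Proof.* Use the network above. Its matrix entries are $0$, $\pm1$, $2$ and $M$. By Lemma 5, $L_\gamma$ is admissible exactly when $|1-l|<1$.

Let $P_T=px_T^2$, and let $P_{aa},P_{ab},P_{bb}$ be the entries of the block of $P_\gamma$ at the top gate. Equation (3) gives
$$l=\frac{\gamma(p-P_{ab})}{1+\gamma p+\gamma P_{bb}}. \tag{7}$$
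Suppose that $|f(\gamma)|\ge\theta$. By Lemma 4, (5) and $y\tau^2\ge1$, the sign of $P_{ab}$ is opposite to that of $f(\gamma)$, and
$$\sigma^{-3}y\tau^2\le|P_{ab}|\le P_{bb},\qquad P_{aa}\le Ky\tau^2 .$$

In case 1, $P_{ab}<0$. Then (7) gives $0<l<1$, so $\gamma\in\Gamma$.

In case 2, $P_{ab}>0$. Taking $u_T=0$ in (3) gives
$$p\le\frac{1+P_{aa}}{1-\gamma}\le\frac{Ky\tau^2}{\theta}\le\sigma^{-2}y\tau^2<P_{ab}.$$
Then $l<0$, so $\gamma\notin\Gamma$. ∎

**Theorem 2.** *Let $0<\varepsilon<1/2$ be fixed, or given in binary. For integer systems (1) that satisfy Assumption 1, with $Q=I$ and $R=I$, it is NP-hard to distinguish $\gamma^\star\ge1-\varepsilon$ from $\gamma^\star\le\varepsilon$.*

*Proof.* Take a 3-CNF formula with $h$ clauses, each on three distinct variables. Choose an integer $r=O(\log(h/\varepsilon))$ such that
$$8\pi^24^{-r}\le\varepsilon,\qquad h\pi^24^{-r}\le1/4 .$$
For the $i$th variable, put $\xi_i=\cos(2^{ri}\arccos\gamma)$. This polynomial is obtained from $\gamma$ by $ri$ applications of $\xi\mapsto2\xi^2-1$.

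Let $\Psi(\gamma)$ be the expected number of violated clauses when the variables are independently true with probabilities $(1+\xi_i)/2$. Each clause contributes a product of three factors $(1\pm\xi_i)/2$. Thus $f=16\Psi-8$ has a circuit of polynomial size. Apply Theorem 1 with $q=2r$.

If the formula is unsatisfiable, then $\Psi\ge1$ on $[0,1]$. Hence $[2^{-q},1]\subseteq\Gamma$ and $\gamma^\star\le\varepsilon$.

Otherwise, take a satisfying assignment, with $b_i=0$ for true and $b_i=1$ for false. Put
$$\varphi=2\pi2^{-r}+\pi\sum_ib_i2^{-ri},\qquad\gamma=\cos\varphi .$$
Then $\xi_i=(-1)^{b_i}\cos\psi_i$ with $0\le\psi_i\le2\pi2^{-r}$. Every clause has a factor at most $\pi^24^{-r}$, so $\Psi\le1/4$ and $f(\gamma)\le-4$. Since $2\pi2^{-r}\le\varphi\le4\pi2^{-r}$, one has $\theta\le1-\gamma\le\varepsilon$. Hence $\gamma\notin\Gamma$ and $\gamma^\star\ge1-\varepsilon$. ∎

*Remark 1.* The bounds on $\gamma$ discussed in [1, Remark 4] are sufficient conditions. Theorem 2 shows that conservatism is unavoidable. Unless P = NP, every valid upper bound on $\gamma^\star$ computed in polynomial time is at least $1-\varepsilon$ on some stabilizable system with $\gamma^\star\le\varepsilon$.

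## IV. Admissibility with a stability margin

In this section, the system and the positive definite weights are arbitrary, subject to Assumption 1. The SARE is solved for complex $\gamma$.

Fix $\gamma_0\in(0,1]$, and abbreviate $P_0=P_{\gamma_0}$ and $L_0=L_{\gamma_0}$. Define
$$\Omega_0=R+\gamma_0B^\top P_0B+\gamma_0D^\top P_0D,$$
$$G=\sqrt{\gamma_0}\,\hat P_0^{1/2}\begin{bmatrix}A+BL_0\\C+DL_0\end{bmatrix}P_0^{-1/2},\qquad H=\sqrt{\gamma_0}\,\hat P_0^{1/2}\begin{bmatrix}B\\D\end{bmatrix}\Omega_0^{-1/2}.$$
In the coordinates $\tilde x=P_0^{1/2}x$ and $\tilde u=\Omega_0^{1/2}(u-L_0x)$, completion of squares in (2) gives
$$x^\top Qx+u^\top Ru+\|G\tilde x+H\tilde u\|^2=\|\tilde x\|^2+\|\tilde u\|^2 .$$
Thus $[G\ H]$ is a contraction, and
$$GG^\top+HH^\top\preceq I. \tag{8}$$

The operator $\mathcal T(X)=G^\top\hat XG$ is similar to $\gamma_0\mathcal E_{L_0}$ and satisfies $\mathcal T(I)\preceq I$. Put
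$$V=\sum_{i\ge0}\mathcal T^i(I),\qquad\kappa=\kappa(\gamma_0)=\|V\|\ge1 .$$

Write $\gamma=\gamma_0(1+z)$ and $\gamma P=\gamma_0P_0^{1/2}(I+\Delta)P_0^{1/2}$. The form minimized in (2), including the state cost, is then
$$\|\tilde x\|^2+\|\tilde u\|^2+(G\tilde x+H\tilde u)^\top\hat\Delta(G\tilde x+H\tilde u).$$
Taking its Schur complement turns the SARE into
$$\Delta=zI+(1+z)\Phi(\Delta),\qquad\Phi(\Delta)=G^\top\hat\Delta(I+HH^\top\hat\Delta)^{-1}G. \tag{9}$$
The corresponding gain is
$$L=L_0-\Omega_0^{-1/2}(I+H^\top\hat\Delta H)^{-1}H^\top\hat\Delta G\,P_0^{1/2}. \tag{10}$$
Under this gain, the normalized closed-loop matrix $G$ is replaced by $(I+HH^\top\hat\Delta)^{-1}G$.

**Lemma 6.** *On the disc $|z|<1/(8\kappa)$, equation (9) has a holomorphic solution with $\Delta(0)=0$, $\Delta'(0)=V$ and $\|\Delta(z)\|\le1/2$. For real $\gamma\le1$ it gives $P_\gamma$. Formula (10) extends $L_\gamma$ holomorphically to this disc, where all eigenvalues of $\mathcal E_{L_\gamma}$ have modulus at most $4/\gamma_0$.*

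*Proof.* Say that $S\succeq0$ *dominates* a complex matrix $X$ if
$$|\zeta^*X\xi|^2\le(\zeta^*S\zeta)(\xi^*S\xi)\quad\text{for all }\zeta,\xi .$$
By the Cauchy–Schwarz inequality, a sum of dominating matrices dominates the corresponding sum.

Let $U=V/\kappa$ and $S=U(I+U)^{-1}$, so that $0\prec S\preceq I/2$. Suppose that $S$ dominates $\Delta$. Then $\hat\Delta=\hat S^{1/2}\Xi\hat S^{1/2}$ with $\|\Xi\|\le1$. With $J=\hat S^{1/2}HH^\top\hat S^{1/2}\preceq I/2$, one has
$$\Phi(\Delta)=G^\top\hat S^{1/2}\,\Xi(I+J\Xi)^{-1}\hat S^{1/2}G .$$
If $o=\Xi(I+J\Xi)^{-1}\xi$, then $o=\Xi(\xi-Jo)$. Convexity of $|\cdot|^2$, applied in an eigenbasis of $J$, gives
$$\|o\|^2\le\|\xi-Jo\|^2\le\xi^*(I-J)^{-1}\xi+o^*Jo .$$
Thus $o^*(I-J)o\le\xi^*(I-J)^{-1}\xi$. It follows that $(I-J)^{-1}$ dominates $\Xi(I+J\Xi)^{-1}$, and hence $\Phi(\Delta)$ is dominated by
$$S'=G^\top(\hat S^{-1}-HH^\top)^{-1}G .$$

By (8), $\hat S^{-1}-HH^\top\succeq\hat U^{-1}+GG^\top$. Therefore
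$$S'\preceq G^\top(\hat U^{-1}+GG^\top)^{-1}G=\mathcal T(U)\big(I+\mathcal T(U)\big)^{-1}.$$
The matrix $\mathcal T(U)=U-I/\kappa$ commutes with $U$. The function $x/(1+x)$ has derivative at least $1/4$ on $[0,1]$. Hence $S'\preceq S-I/(4\kappa)$.

For $|z|<1/(8\kappa)$, the right side of (9) is now dominated by
$$|z|I+(1+|z|)S'\preceq S-\frac{I}{16\kappa}\preceq\Big(1-\frac1{8\kappa}\Big)S .$$
It therefore maps the unit ball of the norm $\|S^{-1/2}\Delta S^{-1/2}\|$ holomorphically into a strictly smaller ball. By the Earle–Hamilton theorem [15], such a map has a unique fixed point, to which its iterates converge. The iterates from zero are holomorphic in $z$ and uniformly bounded, so their limit is holomorphic.

For real $z$, the limit is real symmetric and gives a positive definite solution of (2). By uniqueness, this solution is $P_\gamma$ when $\gamma\le1$. Differentiating (9) at zero gives $\Delta'(0)=I+\mathcal T(\Delta'(0))$, so $\Delta'(0)=V$. Finally, $\|(I+HH^\top\hat\Delta)^{-1}G\|\le2$, which proves the eigenvalue bound. ∎

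The next lemma bounds $\kappa$ using only the dimension and the closed-loop spectrum.

**Lemma 7.** *One has $\kappa(\gamma_0)\le11n^2/\big(1-\gamma_0\rho(L_0)\big)$.*

*Proof.* Let $N=n^2$ and $r=\gamma_0\rho(L_0)$, and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\mathcal T$. For a real unit vector $\xi$, write
$$\phi(w)=\sum_{i\ge0}w^i\,\xi^\top\mathcal T^i(I)\xi=\frac{p(w)}{\prod_i(1-\lambda_iw)},\qquad\deg p<N .$$
The Taylor coefficients lie in $[0,1]$. Put $\delta=(1-r)/(2N)$ and $\varrho=1-\delta$. Then $|\phi|\le1/\delta$ on the circle $|w|=\varrho$.

The function $\varrho^Np(w)/\prod_i(w-\varrho^2\bar\lambda_i)$ has the same modulus as $\phi$ on this circle. It is holomorphic outside the circle and vanishes at infinity. The maximum principle at $w=1$ gives
$$\phi(1)\le\frac1{\delta\varrho^{N}}\prod_i\frac{|1-\varrho^2\bar\lambda_i|}{|1-\lambda_i|}\le\frac2\delta\Big(1+\frac{2\delta}{1-r}\Big)^N\le\frac{4eN}{1-r}.$$
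Maximizing over $\xi$ completes the proof. ∎

**Theorem 3.** *Under Assumption 1, for $0<\varepsilon\le1/2$, only $O(n^4\log^2(1/\varepsilon))$ components of $\Gamma$ meet $\Gamma_\varepsilon$. The implied constant is absolute.*

*Proof.* Put $\beta(\gamma)=\gamma\big(1-(1-\varepsilon)\gamma\big)$, and let $\gamma_0\in\Gamma_\varepsilon$. By Lemmas 6 and 7, the function
$$F(\gamma)=\det(\mathrm{Id}-\mathcal E_{L_\gamma})$$
is holomorphic in the disc of radius $r(\gamma_0)=\beta(\gamma_0)/(88n^2)$ about $\gamma_0$. In this disc $|F|\le(1+4/\varepsilon)^{n^2}$, while $|F(\gamma_0)|\ge\varepsilon^{n^2}$. By Jensen's formula, $F$ has $O(n^2\log(1/\varepsilon))$ zeros within distance $r(\gamma_0)/2$ of $\gamma_0$.

Between two components of $\Gamma$ lies a point with $\rho(L_\gamma)=1$, and this point is a zero of $F$. Hence the interval $[\gamma_0,\gamma_0+r(\gamma_0)/2)$ meets $O(n^2\log(1/\varepsilon))$ components.

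Cover the compact set $\Gamma_\varepsilon$ by disjoint intervals of this form, always starting at its smallest uncovered point. Since $|\beta'|\le1$ on $[0,1]$, each interval except possibly the last contributes at least $1/(352n^2)$ to
$$\int_\varepsilon^1\frac{d\gamma}{\beta(\gamma)}\le2\log(1/\varepsilon).$$
Thus $O(n^2\log(1/\varepsilon))$ intervals suffice. Multiplying the two bounds proves the theorem. ∎

## V. Computation of the admissible discount factors

Suppose that the system matrices and the weights are rational. Suppose also that a rational admissible gain $L^{(0)}$ is available, as in the policy iteration algorithms of [1]. Let $\bar P$ be its matrix from Lemma 1, and put
$$\chi=\|\bar P\|/\lambda_{\min}(Q).$$
Since $\bar P$ solves a rational linear system, $\log\chi$ is polynomial in the input length.

---

**Algorithm 1: Computation of the discount path**

**Input:** $A,B,C,D,Q,R$, an admissible gain $L^{(0)}$, and $\varepsilon=2^{-b}\le1/2$.

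**Output:** A piecewise polynomial gain $\tilde L(\gamma)$ on $[\varepsilon,1]$, and a set $\tilde\Gamma$.

Set $\gamma_0=\varepsilon$. While $\gamma_i<1$, repeat the following steps.

1. Approximate $\kappa_i=\kappa(\gamma_i)$. Choose a power of two $h_i$ with $\gamma_i/(512\kappa_i)\le h_i\le\gamma_i/(128\kappa_i)$. Set $\gamma_{i+1}=\min(1,\gamma_i+h_i)$.
2. Approximate $L_\gamma$ at equally spaced points of $[\gamma_i,\gamma_{i+1}]$, and interpolate to obtain $\tilde L(\gamma)$.
3. Add to $\tilde\Gamma$ the points of this interval at which $\rho(\tilde L(\gamma))<1-\varepsilon/2$.

---

**Theorem 4.** *With rational data and a given rational admissible gain, Algorithm 1 can be implemented in time polynomial in the input length and $\log(1/\varepsilon)$. It uses $O(n\log(\chi/\varepsilon))$ intervals, and its output satisfies*
$$\sup_{\varepsilon\le\gamma\le1}\|\tilde L(\gamma)-L_\gamma\|\le\varepsilon,\qquad\Gamma_\varepsilon\subseteq\tilde\Gamma\subseteq\Gamma .$$
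*The set $\tilde\Gamma$ is a finite union of intervals with explicitly represented real algebraic endpoints.*

*Proof.* **Evaluation at one point.** Fix a rational $\gamma$. Consider the set of all $P\succeq0$ such that
$$\begin{bmatrix}Q-P&0\\0&R\end{bmatrix}+\gamma[A\ B]^\top P[A\ B]+\gamma[C\ D]^\top P[C\ D]\succeq0 .$$
This convex set contains $P_\gamma$ and every $P$ with $0\preceq P\preceq Q$. Substituting $u=L_\gamma x$ shows that each of its members satisfies $P_\gamma-P\succeq\gamma\mathcal E_{L_\gamma}(P_\gamma-P)$. Since $\gamma\rho(L_\gamma)<1$, this implies $P\preceq P_\gamma\preceq\bar P$.

The set therefore has known inner and outer balls whose radii have polynomial bit length, and it admits polynomial-time separation. The ellipsoid method [17] maximizes the trace over such a set to any prescribed number of bits in polynomial time. It thus approximates $P_\gamma$, and hence $L_\gamma$.

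The number $\kappa(\gamma)$ is the largest eigenvalue of $P_\gamma^{-1}(\mathrm{Id}-\gamma\mathcal E_{L_\gamma})^{-1}(P_\gamma)$. From $(\mathrm{Id}-\gamma\mathcal E_{L_\gamma})^{-1}(Q)\preceq P_\gamma$, one obtains
$$\kappa(\gamma)\le\chi,\qquad\|(\mathrm{Id}-\gamma\mathcal E_{L_\gamma})^{-1}\|\le\chi .$$
Polynomially many bits therefore suffice in step 1. Also $h_i\ge\varepsilon/(512\chi)$, so all $\gamma_i$ have polynomial bit length.

**Number of intervals.** Consider a step with $\gamma_{i+1}=\gamma_i+h_i$. Apply Lemma 6 at $\gamma_i$, with $z=h_i/\gamma_i$ and $c=\kappa_iz\in[1/512,1/128]$. Cauchy's estimates give
$$\|\Delta(z)-zV\|\le\frac12\,\frac{(8c)^2}{1-8c}\le\frac{4c}{15}.$$
Since $\|zV\|=c$, one has $\|\Delta(z)\|\ge11c/15>1/700$. Monotonicity of $\gamma P_\gamma$ gives $\Delta(z)\succeq0$. Hence this step multiplies $\det(\gamma P_\gamma)$ by at least $1+1/700$. Over $[\varepsilon,1]$, the determinant grows by a factor of at most $(\chi/\varepsilon)^n$. This proves the bound on the number of intervals.

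**Interpolation.** By Lemma 6 and (10), $L_\gamma$ is holomorphic in the disc of radius $16h_i$ about $\gamma_i$. In this disc,
$$\|L_\gamma\|\le\Lambda:=2\sqrt{\|\bar P\|/\lambda_{\min}(R)} .$$
Hermite's remainder formula bounds the error of degree-$d$ interpolation on $[\gamma_i,\gamma_{i+1}]$ by $O(\Lambda10^{-d})$. Errors at the equally spaced nodes are amplified by at most $2^d$. Any accuracy with polynomially many bits is therefore attained in polynomial time.

For $N\times N$ matrices, the spectral radii of $X$ and $X'$ differ by at most $(\|X\|+\|X'\|)^{1-1/N}\|X-X'\|^{1/N}$ [18]. Apply this with $N=n^2$. A polynomial number of bits then ensures both
$$\|\tilde L(\gamma)-L_\gamma\|\le\varepsilon\quad\text{and}\quad|\rho(\tilde L(\gamma))-\rho(L_\gamma)|\le\varepsilon/4 .$$
The second inequality gives $\Gamma_\varepsilon\subseteq\tilde\Gamma\subseteq\Gamma$.

**Step 3.** On each interval, compute the rational univariate polynomial
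$$\det\big((1-\varepsilon/2)\mathrm{Id}-\mathcal E_{\tilde L(\gamma)}\big).$$
Its zeros fail the test in step 3, and the outcome of the test is constant on each interval that contains no zero. If the polynomial vanishes identically, nothing is added. Otherwise, isolate its real roots [16, Ch. 10], and test one rational point in each remaining subinterval by solving a linear Lyapunov equation. All these operations take polynomial time. ∎

*Remark 2.* Algorithm 1 gives a threshold with a two-sided guarantee. If $[\gamma',1]\subseteq\tilde\Gamma$, then $\gamma^\star\le\gamma'$. Conversely, every interval $[\gamma',1]$ on which the margin is at least $\varepsilon$, with $\gamma'\ge\varepsilon$, is contained in $\tilde\Gamma$.

*Remark 3.* Theorems 2 and 4 differ in two respects: Theorem 4 allows a margin, and it receives an admissible gain. The complexity of the exact threshold when an admissible gain is supplied is not determined here. Algorithm 1 also uses the system matrices, unlike the learning algorithm of [1].

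## VI. Examples

In this section, Theorem 1 is applied to two polynomials.

First, let $q\ge3$ and $f(\gamma)=\cos(2^q\arccos\gamma)$. This polynomial has a circuit of size $O(q)$, so the resulting system has $n=O(q)$ states. The points
$$\gamma_i=\cos(\pi i2^{-q}),\qquad1\le i<2^{q-1},$$
lie in $[2^{-q},1-\theta]$ and satisfy $f(\gamma_i)=(-1)^i$. The optimal gain is therefore admissible for even $i$ and inadmissible for odd $i$. Since also $1\in\Gamma$, the set $\Gamma$ has at least $2^{q-2}=2^{\Omega(n)}$ components.

By Lemma 2, this cannot happen without multiplicative noise. By Theorem 3, all but an exponentially small fraction of these components have margins that are doubly exponentially small in $n$.

Second, let $f=-1$. The system again has $n=O(q)$ states and is stabilizable. Yet no discount factor in $[2^{-q},1-2^{-2^q}]$ gives an admissible optimal gain. Thus the threshold can lie within $2^{-2^{\Omega(n)}}$ of one.

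## VII. Conclusions

In this paper, the choice of the discount factor has been investigated for stabilizable systems with additive and multiplicative noises and positive definite weights. The exact set of admissible discount factors can have exponentially many components, and its threshold is NP-hard to approximate. The number of components containing a point $\gamma\ge\varepsilon$ with margin $\varepsilon$ is polynomial in $n$ and $\log(1/\varepsilon)$, whatever the system matrices are. When the model and an admissible gain are given, the set on $[\varepsilon,1]$ has been computed up to that margin in polynomial time.
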